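# Sharp Connectivity Thresholds for Dimensionality-reduced Outlier Detection on Union of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dimensionality-reduced secure outlier detection (DrSOD) projects $M$ data points to dimension $n$ and runs a random walk on their self-representation graph. Its guarantee allows $n$ of order $\ln M$, but assumes that the compressed graph is well connected. We show that, for fixed regularization parameters, this assumption can require $n$ polynomial in $M$, on data that the uncompressed detector handles perfectly. We work in the regime $n/\ln M\to\infty$. For uniform inliers on separated $d$-dimensional subspaces, with $d\ge2$ fixed, outliers that link to the inliers, and an infinite walk, the threshold is $n\asymp M^{2/(d+1)}$. Below it, Gaussian projection gives almost all inliers score zero. No Johnson-Lindenstrauss matrix that at least halves the dimension improves this order for every orientation of the data. Renormalizing the projected points repairs this noiseless model. On an explicit noisy dataset with Gaussian projection, however, the detector fails below a polynomial dimension for every walk length and every decision threshold, with or without renormalization. We determine the exact exponent for finite walks. For DrSOD with small fixed noise it equals 2.**

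Keywords-random projection; outlier detection; graph connectivity; lower bound; union of subspaces

## I. INTRODUCTION

Face images and motion trajectories are commonly modeled as points near a union of low-dimensional subspaces. Outlier detection (OD) asks which points do not fit this model. You et al. [1] represent each point by the others through the elastic net and run a random walk on the resulting directed graph. Their detector is correct under two conditions. The first is the Subspace Preserving (SP) property, which says that an inlier uses only points of its own subspace. The second is connectivity: each subspace is strongly connected, and the walk can leave every set of outliers.

The effect of random projection on the first condition is well studied. Heckel et al. [2], Wang et al. [3] and Meng et al. [4] give conditions under which compression creates no false edges in subspace clustering. In [2] and [3], the required dimension grows only polylogarithmically with the number of points. Work on the second condition concerns uncompressed data. Nasihatkon and Hartley [5] construct disconnected sparse representation graphs, and Wang et al. [6] repair disconnection by post-processing.

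Recently, Liu et al. [7] proposed DrSOD, which applies the detector of [1] after a random projection. Their theorem asks for $n>\max(c_1\varepsilon^{-2},\ln M)$, where $\varepsilon$ is set by the SP margin. It assumes connectivity of the *compressed* graph. Their Remark 1 argues that this is the same assumption as for the raw graph, since the representation vectors change little.

In this paper we show that connectivity can need an exponentially larger dimension than the SP property. We give two sharp results, both for fixed regularization parameters and $n/\ln M\to\infty$.

The first concerns the infinite walk on uniform samples from separated subspaces of fixed dimension $d\ge 2$. Projection turns the unit sphere of a subspace into an ellipsoid, and the walk drifts toward the long axis. Success is decided by the *largest gap between consecutive eigenvalues* of the projected Gram matrix. This gives the threshold $n\asymp M^{2/(d+1)}$. For Gaussian matrices and orthogonal subspaces, it also gives the limiting success probability at the threshold.

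The second concerns Gaussian projection of noisy points around a line. The raw inlier graph is complete, yet projection leaves some inliers with no incoming edge. No walk length or decision threshold can then succeed. The threshold for finite walks is $n=M^{\nu_*+o(1)}$ with an explicit $\nu_*\in(0,2]$, whether or not the projected points are renormalized.

To our knowledge, these are the first lower bounds on the compressed dimension that come from connectivity. Several ingredients have precedents. The description of elastic net neighborhoods as spherical caps is from [8], and drift in neighborhood graphs is analyzed in [9]. Points that are nobody's nearest neighbor are a known high-dimensional phenomenon [10], [11], which our second result exploits. Testing an arbitrary projection on a randomly rotated input is a device used in [12].

## II. PRELIMINARIES

Throughout, $\|\cdot\|$ is the Euclidean norm and limits are taken as $M\to\infty$. We write w.h.p. for "with probability tending to one". The ambient dimension $N$ may depend on $M$.

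### A. Random projection

**Definition 1** *A random matrix $\Phi\in\mathbb R^{n\times N}$ has the Johnson-Lindenstrauss (JL) property if, for a fixed $c>0$, every unit vector $x$ and every $0<\varepsilon<1/2$,*
$$\mathbb P\big(\big|\|\Phi x\|^2-1\big|\ge\varepsilon\big)\le 2e^{-c\varepsilon^2n}.$$

A *Gaussian* matrix has independent $\mathcal N(0,1/n)$ entries, and it has this property. Random matrices are always independent of the data.

### B. Self-representation-based OD

Fix $0<\lambda<1$ and $\gamma>\lambda$, and put $\beta=\lambda/\gamma$. The *representation* of $x$ over a dictionary $X$ with columns $x_i$ is the minimizer $c$ of
$$F(c)=\lambda\|c\|_1+\frac{1-\lambda}{2}\|c\|^2+\frac\gamma2\|x-Xc\|^2 .$$
Its *oracle point* is $\delta=\gamma(x-Xc)$. Comparison with $F(0)$ gives $\|c\|_1\le\|x\|^2/(2\beta)$. Let $\mathcal T(t)=\operatorname{sign}(t)(|t|-\lambda)_+$.

**Lemma 1** ([8], Section 2.1) *The representation is characterized by $(1-\lambda)c_i=\mathcal T(\langle x_i,\delta\rangle)$ for all $i$. Hence columns appended to the dictionary all receive coefficient zero if and only if each satisfies $|\langle x_i,\delta\rangle|\le\lambda$, where $\delta$ is computed before they are appended.*

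This is the first-order optimality condition, so it does not need unit norms.

Represent every point over all the others. Draw an edge $j\to i$ when point $i$ has a nonzero coefficient in the representation of point $j$. The transition matrix $P$ has rows proportional to the absolute coefficients. With $\pi_0$ uniform, the vector of *scores* is
$$\bar\pi^{(T)}=\frac1T\sum_{t=1}^T\pi_0P^t,\qquad \bar\pi^{(\infty)}=\lim_{T\to\infty}\bar\pi^{(T)} .$$

**Definition 2** *The detector is* exact *at time $T$ if every inlier has a strictly larger score than every outlier, that is, if some decision threshold makes no error.*

**Lemma 2** ([1], Lemma 4.2) *A vertex $i$ has score zero at $T=\infty$ if and only if it can reach a vertex from which $i$ cannot be reached.*

DrSOD [7] runs this detector on the points $\Phi x_i$. We also study *normalized DrSOD*, which uses $\Phi x_i/\|\Phi x_i\|$, as [3] does for clustering.

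The margin condition of [7] asks that $|\langle x_k,\delta_j\rangle|<\lambda-\tau$, where $\delta_j$ is the oracle point of inlier $j$ within its own subspace. Following [8], we let $x_k$ range over the points *outside* that subspace. Both datasets below satisfy this condition with a constant $\tau>0$.

## III. THE THRESHOLD ON A UNION OF SUBSPACES

Fix $d\ge2$, $m\ge1$ and $\eta>0$. Let $U_1,\dots,U_m\in\mathbb R^{N\times d}$ be orthonormal bases of $m$ subspaces. Draw $L$ independent uniform unit vectors from each. Add a deterministic set of between $1$ and $L$ unit outliers, so that $M\asymp L$.

**Assumption 1** *(A) If $v$ is an outlier, or a unit vector in a subspace other than the $\ell$-th, then $\|U_\ell^\top v\|\le1-\eta$. (B) For every outlier $y$, its oracle point $\delta_y^{\rm out}$ over the other outliers satisfies $\max_\ell\|U_\ell^\top\delta^{\rm out}_y\|\ge\lambda+\eta$.*

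Both parts concern the raw data only. For a single outlier $y$, part (B) reads $\max_\ell\|U_\ell^\top y\|\ge\beta+\eta/\gamma$.

Let $\Delta(\Phi)$ be the supremum of $|\langle\Phi v,\Phi v'\rangle-\langle v,v'\rangle|$, where $v,v'$ range over the outliers and the unit vectors of the subspaces. Let $\mu_{\ell,1}\ge\dots\ge\mu_{\ell,d}$ be the eigenvalues of $A_\ell=(\Phi U_\ell)^\top\Phi U_\ell$. Define
$$\Gamma=\max_{\ell}\max_{k<d}\,(\mu_{\ell,k}-\mu_{\ell,k+1}),\qquad
h=\left(\frac{(d^2-1)\,|\mathbb S^{d-1}|\,(1-\lambda)(1-\beta)}{2\,|\mathbb S^{d-2}|\,\lambda L}\right)^{1/(d+1)},\tag{1}$$
where $|\mathbb S^k|$ is the area of the unit $k$-sphere and $|\mathbb S^0|=2$.

**Theorem 1** *Under Assumption 1, let $\Phi$ be a deterministic sequence of matrices with $\Delta(\Phi)\to0$, and let $T=\infty$. W.h.p., the compressed representations have the SP property, every outlier has score zero, and the following hold.*

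*(a) If $\limsup\beta\Gamma/(2h)<1$, then DrSOD is exact.*

*(b) If $\liminf\beta\Gamma/(2h)>1$, then a constant fraction of the inliers have score zero.*

*(c) If $(\mu_{\ell,1}-\mu_{\ell,2})/h\to\infty$, then all but $o(L)$ inliers of subspace $\ell$ have score zero.*

*(d) Normalized DrSOD is exact, with no condition on $\Gamma$.*

Taking $\Phi=I$ in (a) shows that the uncompressed detector is exact. For random matrices, the theorem places the threshold at $n\asymp h^{-2}\asymp M^{2/(d+1)}$.

**Corollary 1** *Under Assumption 1, let $\Phi$ have the JL property, let $n/\ln M\to\infty$, and let $T=\infty$.*

*(i) If $nh^2\to\infty$, then DrSOD is exact w.h.p.*

*(ii) If $nh^2\to0$ and $n\le N/2$, then there is a deterministic rotation of the subspaces and outliers for which DrSOD is w.h.p. not exact.*

*(iii) If $nh^2\to0$ and $\Phi$ is Gaussian, then w.h.p. all but $o(M)$ inliers have score zero.*

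*(iv) If $nh^2\to\kappa\in(0,\infty)$, $\Phi$ is Gaussian, and the subspaces are mutually orthogonal, then*
$$\mathbb P(\text{DrSOD is exact})\to\mathbb P\big(\Gamma_d<2\sqrt\kappa/\beta\big)^m .$$
*Here $\Gamma_d$ is the largest gap between consecutive eigenvalues of a symmetric $d\times d$ matrix with independent entries, $\mathcal N(0,2)$ on the diagonal and $\mathcal N(0,1)$ above it. For $d=2$ the limit is $(1-e^{-\kappa/(2\beta^2)})^m$.*

### A. Proof of Theorem 1

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$, and let $\operatorname{dist}(u,z)=\arccos|\langle u,z\rangle|$. We first show that each vertex points to a cap of radius about $h$, and we locate the center of that cap.

**Lemma 3** *Let $u_1,\dots,u_L$ be i.i.d., with a density relative to $\sigma$ that tends uniformly to 1. Let $A\to I$ be deterministic and symmetric, with eigenvalues $\mu_1\ge\dots\ge\mu_d$ and orthonormal eigenvectors $v_1,\dots,v_d$. Consider the graph of the points $A^{1/2}u_i$. W.h.p., the following hold with uniform error terms.*

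*(i) Every point of the sphere has at least two samples within Euclidean distance $o(h)$.*

*(ii) If $c$ is the representation of point $j$, then*
$$w_j:=\gamma A\Big(u_j-\sum_{i\ne j}c_iu_i\Big)=\frac{\lambda z_j}{\cos\theta_j}$$
*for a unit vector $z_j$ and an angle $\theta_j=(1+o(1))h$. For $i\ne j$, the edge $j\to i$ is present exactly when $\operatorname{dist}(u_i,z_j)<\theta_j$.*

*(iii) We have $Q_jz_j=u_j+o(h)$. Here $Q_j$ has eigenvectors $v_k$ and eigenvalues $q_1\le\dots\le q_d$, with $q_k=1+o(1)$ and $q_{k+1}-q_k=(1+o(1))\beta(\mu_k-\mu_{k+1})$.*

PROOF OF LEMMA 3 Partition the sphere into the Voronoi cells of a maximal $(h/\ln L)$-separated set. Each cell has diameter $o(h)$. Its expected number of samples is at least a constant times $L^{2/(d+1)}/(\ln L)^{d-1}$. By the Chernoff bound and a union bound, w.h.p. every cell $C$ contains $(1+o(1))L\sigma(C)$ samples. This gives (i). The rest of the proof is deterministic on this event.

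Let $f$ be supported on two antipodal caps of radius $O(h)$, with $|f|=O(h^k)$ and Lipschitz constant $O(h^{k-1})$. Summing cell by cell and using $Lh^{d+1}\asymp1$, we obtain
$$\sum_{i\ne j}f(u_i)=L\int f\,d\sigma+o(h^{k-2}).\tag{2}$$

Fix $j$ and drop the index from $w,z,\theta$. Lemma 1 gives $(1-\lambda)c_i=\mathcal T(\langle u_i,w\rangle)$. If $\|w\|\le\lambda$, then $c=0$ and $\|w\|=\gamma\|Au_j\|>\lambda$, a contradiction. So $w=\lambda z/\cos\theta$ for some unit $z$ and $\theta\in(0,\pi/2)$, and the edges are as stated. Moreover,
$$u_j=\frac{\beta}{\cos\theta}A^{-1}z+tz+e,\tag{3}$$
where $tz$ and $e$ are the components of $\sum c_iu_i$ along $z$ and orthogonal to $z$:
$$t=\frac{\lambda}{1-\lambda}\sum_{i\ne j}\Big(\frac{|\langle z,u_i\rangle|}{\cos\theta}-1\Big)_+|\langle z,u_i\rangle|,$$
$$e=\frac{\lambda}{1-\lambda}\sum_{i\ne j}\Big(\frac{|\langle z,u_i\rangle|}{\cos\theta}-1\Big)_+\operatorname{sign}\langle z,u_i\rangle\,\big(u_i-\langle z,u_i\rangle z\big).$$

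Regard $t$ and $e$ as functions of $(z,\theta)$. For $\theta=O(h)$, their summands satisfy the hypotheses of (2) with $k=2$ and $k=3$, respectively. The integral for $e$ vanishes by symmetry, so $e=o(h)$. Apart from the factor $\lambda/(1-\lambda)$, the integral for $t$ is
$$(1+o(1))\frac{2|\mathbb S^{d-2}|}{|\mathbb S^{d-1}|}\int_0^\theta\frac{\theta^2-r^2}{2}\,r^{d-2}\,dr=(1+o(1))\frac{2|\mathbb S^{d-2}|\,\theta^{d+1}}{(d^2-1)|\mathbb S^{d-1}|}.$$
By (1), uniformly in $z$ and in $\theta=O(h)$,
$$t=(1-\beta)(\theta/h)^{d+1}+o(1).\tag{4}$$

The inner product of (3) with $z$ shows that $t\le1$ at the true $(z,\theta)$. Since $t$ is nondecreasing in $\theta$, (4) forces $\theta=O(h)$. Now (3) reads $u_j=(\beta+t)z+o(1)$, so $t=1-\beta+o(1)$. Then (4) gives $\theta=(1+o(1))h$. Part (iii) follows from (3) with $Q_j=tI+(\beta/\cos\theta)A^{-1}$. ∎

*Step 1: the SP property.* Apply Lemma 3 in each subspace, with $A=A_\ell$ and inliers $U_\ell u_i$. The compressed oracle point of inlier $j$ within its subspace is $\tilde\delta_j=\Phi U_\ell A^{-1}w_j$. For a data point $v$ outside the subspace, Assumption 1(A) gives
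$$|\langle\Phi v,\tilde\delta_j\rangle|\le(1-\eta+\Delta)(\lambda+o(1))<\lambda .$$
By Lemma 1, the edges leaving the inliers are exactly those of Lemma 3.

*Step 2: the outliers.* Let $c$ and $\tilde c$ represent an outlier $y$ over the matrix $Y$ of the other outliers, before and after compression. Both have $\ell_1$ norm at most $1/\beta$. On that ball the raw and compressed objectives differ by $O(\Delta)$. For the raw objective $F$, optimality of $c$ and $\tilde c$ therefore gives
$$\frac\gamma2\|Y(\tilde c-c)\|^2\le F(\tilde c)-F(c)=O(\Delta).$$
Hence, for every inlier $x$, the compressed oracle point satisfies
$$\langle\Phi x,\tilde\delta^{\rm out}_y\rangle=\gamma\langle x,y-Y\tilde c\rangle+O(\Delta)=\langle x,\delta_y^{\rm out}\rangle+O(\sqrt\Delta).$$
By Assumption 1(B) and Lemma 3(i), this exceeds $\lambda$ for some inlier. By Lemma 1, $y$ has an edge to an inlier. No edge returns to the outliers, so $y$ has score zero.

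It remains to study the graph inside one subspace.

*Step 3: descent.* For $k<d$, let $\varphi_k(u)$ be the angle between $u$ and $\operatorname{span}(v_1,\dots,v_k)$. This function is 1-Lipschitz for $\operatorname{dist}$. Since the $q_k$ are nondecreasing,
$$\tan\varphi_k(Q_j^{-1}u)\le\frac{q_k}{q_{k+1}}\tan\varphi_k(u).\tag{5}$$
In particular, $\varphi_k(z_j)\le\varphi_k(u_j)+o(h)$.

Move $z_j$ toward the span by the angle $\min\{h/2,\varphi_k(z_j)\}$, and choose a sample $u_i$, $i\neq j$, within $o(h)$ of the result. Then $j\to i$ and
$$\varphi_k(u_i)\le(\varphi_k(u_j)-h/2)_++o(h).$$
Iterating, every vertex reaches a vertex with $\varphi_k=o(h)$.

*Step 4: parts (b) and (c).* Fix $\varphi\in(0,\pi/2)$, and let $W$ be the set of vertices with $\varphi_k\le\varphi$. As $x\to0$,
$$\arctan\big((1-x)\tan\varphi\big)=\varphi-(1+o(1))\,x\sin\varphi\cos\varphi .$$
By (5) and Lemma 3, every edge $j\to i$ with $j\in W$ therefore satisfies
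$$\varphi_k(u_i)\le\varphi-(1+o(1))\frac{\beta(\mu_k-\mu_{k+1})}{2}\sin2\varphi+(1+o(1))h .$$
So no edge leaves $W$ when
$$\liminf\frac{\beta(\mu_k-\mu_{k+1})\sin2\varphi}{2h}>1.$$
Every vertex reaches $W$ by Step 3. By Lemma 2, all vertices outside $W$ then have score zero. W.h.p. there are $(\sigma\{\varphi_k>\varphi\}+o(1))L$ of them.

For (b), take the subspace and the index $k$ attaining $\Gamma$, with $\varphi=\pi/4$. For (c), take $k=1$ and an arbitrarily small fixed $\varphi$.

*Step 5: part (a).* Suppose $\beta\Gamma/2\le rh$ for a fixed $r<1$. Then $\mu_1-\mu_d=O(h)$. The vector field $V(u)=Au-\langle u,Au\rangle u$ has size $O(h)$ and Lipschitz constant $O(h)$ on the sphere. Lemma 3(iii) gives $Q_j/q_1=I+\beta(\mu_1I-A)+o(h)$. Inverting and normalizing, we obtain
$$z_j=u_j+\beta V(u_j)+o(h).\tag{6}$$
We join any vertex to any other in three stages.

First, by Step 3, the starting vertex reaches a vertex within $o(h)$ of $\pm v_1$.

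Second, follow the quarter circles from $v_1$ to $v_2$, from $v_2$ to $v_3$, and so on to $v_d$. At $u=v_k\cos\psi+v_{k+1}\sin\psi$,
$$\beta\|V(u)\|=\beta(\mu_k-\mu_{k+1})\sin\psi\cos\psi\le rh .$$
Mark points along this route at spacing at most $(1-r)h/2$, and replace each by a sample within $o(h)$. By (6), each sample lies within $(1+r)h/2+o(h)$ of the cap center of the previous one. Consecutive distinct samples are thus joined by an edge. Hence any vertex within $o(h)$ of $\pm v_1$ reaches any vertex within $o(h)$ of $\pm v_d$.

Third, we work backward from the target $i$. Let $u'$ be the normalization of $(I-\beta(A-\mu_dI))u_i$. This matrix fixes the $v_d$ coordinate and does not enlarge the others, so $\operatorname{dist}(u',v_d)\le\operatorname{dist}(u_i,v_d)$. Also $u'=u_i-\beta V(u_i)+O(h^2)$.

Move $u'$ toward the nearer of $\pm v_d$ by the angle $\min\{h/2,\operatorname{dist}(u',v_d)\}$. Choose a sample $u_j$, $j\ne i$, within $o(h)$ of the result. By (6),
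$$z_j-u_i=u_j-u'+o(h),$$
which has norm at most $h/2+o(h)$. So $j\to i$, and
$$\operatorname{dist}(u_j,v_d)\le(\operatorname{dist}(u_i,v_d)-h/2)_++o(h).$$
Iterating, the target is reachable from a vertex within $o(h)$ of $\pm v_d$.

Each subspace is therefore strongly connected, and no edge leaves it. Lemma 2 gives every inlier a positive score.

*Step 6: part (d).* In the orthonormal basis $\Phi U_\ell A^{-1/2}$, the normalized inliers have coordinates $A^{1/2}u_i/\|A^{1/2}u_i\|$. These are i.i.d. with density
$$(\det A)^{-1/2}\langle u,A^{-1}u\rangle^{-d/2}=1+o(1).$$
So Lemma 3 applies with the identity as Gram matrix, and all gaps are zero. Normalization changes inner products by $O(\Delta)$, so Steps 1 and 2 remain valid, now with $\tilde\delta_j=\Phi U_\ell A^{-1/2}w_j$. Step 5 completes the proof. ∎

**Remark 1** *The experiments in [7] use $\gamma_j=\alpha\lambda/\max_{i\ne j}|\langle x_j,x_i\rangle|$ with $\alpha>1$. In our model this equals $\alpha\lambda+o(1)$ for every inlier, before or after compression. Lemma 3 and Steps 1, 3 and 4 are unaffected. Thus (b) and (c) also hold for this rule, with $\beta=1/\alpha$.*

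### B. Proof of Corollary 1

Apply the JL property to sums and differences of the outliers and the $md$ basis vectors. Polarization and a union bound give $\Delta(\Phi)\to0$ in probability. They also show that $\sqrt n\,\Gamma$ is bounded in probability. Theorem 1 holds along every deterministic sequence, so we may apply it conditionally on $\Phi$. This proves (i).

For Gaussian $\Phi$, the central limit theorem shows that $\sqrt n(A_\ell-I)$ converges in distribution to the matrix in (iv). Its eigenvalues have a joint density, so its gaps are almost surely positive and $\Gamma_d$ has no atoms. Theorem 1(c) now gives (iii).

For orthogonal subspaces the $A_\ell$ are independent, and Theorem 1(a),(b) give (iv). When $d=2$, the variable $\Gamma_2^2/4$ is chi-squared with two degrees of freedom, which gives the stated formula.

For (ii), rotate the model by an independent Haar orthogonal matrix. Let $u,u'$ be the first two basis vectors of the rotated first subspace, and let $A$ be its projected Gram matrix. Condition on $\Phi$ and put $B=\Phi^\top\Phi$. Let $\Pi$ project onto an $n$-dimensional space containing the range of $B$.

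The variable $\|\Pi u\|^2$ has the $\mathrm{Beta}(n/2,(N-n)/2)$ distribution, so it is at most $1.2\,n/N$ w.h.p. Since $A_{11}=\langle u,Bu\rangle\le\|\Pi u\|\|Bu\|$ and $n\le N/2$,
$$\|Bu-A_{11}u\|^2=\|Bu\|^2-A_{11}^2\ge A_{11}^2\Big(\frac{N}{1.2\,n}-1\Big)\ge A_{11}^2\frac{N}{3n}.$$
Given $u$, the vector $u'$ is uniform on the unit sphere of $u^\perp$. Hence
$$|A_{12}|=|\langle u',Bu-A_{11}u\rangle|\ge\frac{A_{11}|Z|}{\sqrt{3n}},$$
where $Z$ converges in distribution to $\mathcal N(0,1)$.

Now $A_{11}\to1$ in probability and $(d-1)\Gamma\ge2|A_{12}|$. So $\Gamma/h\to\infty$ in probability. By Theorem 1(b), the success probability averaged over rotations tends to zero. Some deterministic rotation does no better than the average. ∎

## IV. THE THRESHOLD ON A NOISY DATASET

Theorem 1 leaves open two remedies, renormalizing the data and stopping the walk early. We now show that neither restores a logarithmic dimension in general.

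Let $e_0,\dots,e_M\in\mathbb R^N$ be orthonormal. Fix $0<a'<a<1$ with $aa'>\beta$, and put $b=\sqrt{1-a^2}$ and $b'=\sqrt{1-a'^2}$. The inliers and the single outlier are
$$x_i=ae_0+be_i\quad(i<M),\qquad x_M=a'e_0+b'e_M .\tag{7}$$
The inliers lie around a line, with orthogonal noise of size $b$. They also lie exactly in their own span, which does not contain $x_M$.

By Lemma 1, each raw inlier uses all other inliers with the same coefficient
$$\frac{\gamma a^2-\lambda}{\gamma a^2(M-2)+\gamma b^2+1-\lambda}>0.$$
Its oracle point has inner product $\lambda a'/a+O(1/M)<\lambda$ with $x_M$. Since $\gamma aa'>\lambda$, the outlier uses all inliers equally. For large $M$, the raw scores are therefore $1/(M-1)$ on the inliers and $0$ on the outlier, at every $T$.

Define
$$s=\begin{cases}\beta/(ab)&\text{for DrSOD},\\[2pt] \beta\sqrt{b^2/a^2+1/2}&\text{for normalized DrSOD},\end{cases}
\qquad
\nu_*=\begin{cases}4s/(1+s^2)&\text{if } s<1,\\ 2&\text{if } s\ge1.\end{cases}$$

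**Theorem 2** *Let $\Phi$ be Gaussian, with $n/\ln M\to\infty$ and $\ln n/\ln M\to\nu\in[0,\infty)$. For either detector on the dataset (7), the following hold w.h.p.*

*(a) If $\nu>\nu_*$, then the detector is exact at every finite $T$. If $\nu>2$, it is also exact at $T=\infty$.*

*(b) If $\nu<\nu_*$, then some inlier has score zero at every $T\le\infty$, so the detector is never exact.*

*(c) If $\nu<2s^2/(1+s^2)$, then all but $o(M)$ inliers have score zero at every $T\le\infty$.*

For DrSOD, every fixed noise level $0<b\le\beta$ gives $\nu_*=2$. Moreover, for any $\nu<2$, part (c) applies once $b$ is a small enough constant.

### A. Proof of Theorem 2

*Step 1: coordinates.* Put $\varepsilon=\sqrt{2\ln M/n}\to0$ and $g_i=\Phi e_i$. Condition on $g_0$, whose norm is $1+O(\varepsilon)$ w.h.p., and let $e=g_0/\|g_0\|$. For $i\ge1$, write
$$g_i=\varepsilon\xi_i\,e+(1+\varepsilon\chi_i/\sqrt2)\,\omega_i ,$$
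where $\omega_i$ is the direction of the component orthogonal to $e$. The variables $\xi_i,\chi_i,\omega_i$ are all independent, and $\omega_i$ is uniform on the unit sphere of $e^\perp$. Let $G_{ij}=\langle\omega_i,\omega_j\rangle/\varepsilon$ for $i\ne j$.

Call a variable $Z$ *standard* if $\mathbb P(Z>t)$ and $\mathbb P(Z<-t)$ both equal $M^{-t^2+o(1)}$ for each fixed $t>0$. Since $\varepsilon\to0$, expanding the Gaussian, chi and spherical densities shows that $\xi_i$, $\chi_i$ and $G_{ij}$ are standard. For $G_{ij}$ this also holds conditionally on either direction. In particular, w.h.p. all these variables are at most 2 in absolute value.

If $Z_1,Z_2$ are independent and standard, then so is $\alpha_1Z_1+\alpha_2Z_2$ for fixed nonzero $\alpha_1,\alpha_2$ with $\alpha_1^2+\alpha_2^2=1$. For the lower bound on a tail, require each $Z_k$ to lie beyond $t\alpha_k$. For the upper bound, cover a large square by small squares, each of probability at most $M^{-\min\|z\|^2+o(1)}$, the minimum being over that square.

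For either detector, the input points have the form $\tilde x_i=p_ie+q_i\omega_i$. The pair $(p_i,q_i)$ is $(a,b)+O(\varepsilon)$ for an inlier and $(a',b')+O(\varepsilon)$ for the outlier. For inliers, more precisely,
$$p_i=p+\frac{ab^2s}{\beta}\,\varepsilon H_i+O(\varepsilon^2).\tag{8}$$
Here $p=a+O(\varepsilon)$ does not depend on $i$, and the $H_i$ are i.i.d., standard, and independent of the directions. Indeed, for DrSOD the first-order term is $\varepsilon b\xi_i$. After normalization, Taylor expansion gives $\varepsilon(b^3\xi_i-ab^2\chi_i/\sqrt2)$. These yield the two values of $s$.

*Step 2: the coefficients.* Represent $\tilde x_j$ over a set $I$ consisting of the inliers other than $j$, possibly with one more inlier removed. All estimates below are uniform in $j$ and $I$. The oracle point is
$$\delta=De+\gamma q_j\omega_j-\gamma v,\qquad D=\gamma\Big(p_j-\sum_{k\in I}c_kp_k\Big),\qquad v=\sum_{k\in I}c_kq_k\omega_k .$$
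Since $\|c\|_1=O(1)$, we have $\langle\delta,\tilde x_k\rangle=Dp-\gamma q_k^2c_k+O(\varepsilon)$ for $k\in I$. Lemma 1 then gives
$$c_k=\frac{\mathcal T(Dp+O(\varepsilon))}{1-\lambda+\gamma q_k^2}.\tag{9}$$

We have $c\ne0$, because $\gamma\langle\tilde x_j,\tilde x_k\rangle\ge\gamma aa'-o(1)>\lambda$. Thus $|Dp|\ge\lambda-O(\varepsilon)$, and all nonzero $c_k$ have the sign of $D$. A negative sign would contradict the definition of $D$, so $c\ge0$. Since $|I|\ge M-3$ and $\|c\|_1=O(1)$, (9) yields
$$Dp=\lambda+O(\varepsilon+1/M),\qquad \max_kc_k=O(\varepsilon+1/M).\tag{10}$$
The definitions of $D$ and $v$ now give
$$a\|c\|_1\ge a'-\beta/a-o(1),\qquad \|v\|^2=O(\|c\|^2+\varepsilon\|c\|_1^2)=O(\varepsilon+1/M).\tag{11}$$
In particular, $\|c\|_1$ is bounded below by a positive constant.

If $j$ is an inlier, then $\langle\delta,\tilde x_M\rangle=\lambda a'/a+o(1)$. By Lemma 1, the outlier has no incoming edge, and we may omit it from every dictionary. At finite $T$, a vertex has a positive score exactly when it has an incoming edge. A vertex without one also has score zero at $T=\infty$.

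If $\nu>2$, then $\varepsilon=o(1/M)$. By (9) and (11), $Dp-\lambda$ is at least a constant times $1/M$, so every $c_k$ is positive. The inlier graph is complete, and the detector is exact at every $T\le\infty$. Assume from now on that $\nu\le2$.

*Step 3: typical events.* Let $\rho_j=1$ for $j<M$ and $\rho_M=b'/b$. For an inlier $i\ne j$, put
$$S_{ij}=sH_i+\rho_jG_{ij},\qquad t_j=\sqrt{(s^2+\rho_j^2)(1-\nu/2)} .$$
Fix a small $\eta>0$. There is $c_0>0$ such that the following hold w.h.p.

1. If $\nu<2$, then for every $j$ at least $M^{c_0}/\varepsilon$ inliers have $S_{ij}>t_j-\eta$.
2. If $\nu>0$, then for every $j$ at most $M^{-c_0}/\varepsilon$ inliers have $S_{ij}>t_j+\eta$.
3. For every vector $w$ and every index set $J$ with $|J|\le\varepsilon^{-3/2}$, we have $\sum_{i\in J}\langle w,\omega_i\rangle^2\le2\|w\|^2$.
4. For every $j$ and every inlier $i\neq j$, the vector $v$ obtained with $i$ removed satisfies $|\langle v,\omega_i\rangle|\le2\varepsilon\|v\|$.

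For events 1 and 2, condition on $\omega_j$. The $S_{ij}$ are then i.i.d., with $\mathbb P(S_{ij}>t)=M^{-t^2/(s^2+\rho_j^2)+o(1)}$ for $t>0$. Since $1/\varepsilon=M^{\nu/2+o(1)}$, the Chernoff bound and a union bound apply.

For event 3, an $(n-1)\times k$ matrix with independent $\mathcal N(0,1/n)$ entries has norm above $1.1+\sqrt{k/n}$ with probability at most $2e^{-n/200}$ ([13], Corollary 5.35). For $k\le\varepsilon^{-3/2}$ we have $k=o(n)$, and there are only $e^{o(n)}$ index sets. Normalizing the columns costs a factor $1+O(\varepsilon)$.

For event 4, $v$ is independent of $\omega_i$. Each pair therefore fails with probability at most $M^{-4+o(1)}$.

*Step 4: the edge rule.* Define $t$ by $Dp=\lambda-\gamma b^2\varepsilon t$. By (8) and $D=\lambda/a+o(1)$, every inlier $i\ne j$ satisfies
$$\langle\delta,\tilde x_i\rangle-\lambda=\gamma b^2\varepsilon\,(S_{ij}-t+o(1))-\gamma q_i\langle v,\omega_i\rangle.\tag{12}$$

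We claim that $t\ge t_j-3\eta$ when $\nu<2$. In this case $1/M=o(\varepsilon)$, so $\|v\|^2=O(\varepsilon)$. If the claim fails, then (12) and Lemma 1 give
$$(1-\lambda)c_i+\gamma q_i\langle v,\omega_i\rangle\ge\gamma b^2\eta\varepsilon$$
for every $i\in I$ with $S_{ij}>t_j-\eta$. By event 1, we can sum this over $k$ such indices, where $k\le\varepsilon^{-3/2}$ and $k\varepsilon\to\infty$. Event 3 and the Cauchy-Schwarz inequality bound the left side by $O(1+\sqrt{k\varepsilon})$. The right side is $\gamma b^2\eta\,k\varepsilon$, a contradiction.

We also claim that $t\le t_j+2\eta$ when $\nu>0$. Multiply (12) by $c_i$ and sum over $I$. By Lemma 1,
$$\gamma b^2\varepsilon\sum_{i\in I}c_i\,(S_{ij}-t+o(1))=(1-\lambda)\|c\|^2+\gamma\|v\|^2\ge0 .$$
So $t$ is at most the $c$-weighted mean of the $S_{ij}$, plus $o(1)$. By event 2 and (10), the indices with $S_{ij}>t_j+\eta$ carry total weight at most $M^{-c_0+o(1)}$. The $S_{ij}$ are bounded and $\|c\|_1$ is bounded below, so the claim follows.

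Apply these claims with $i$ removed from the dictionary. By event 4 and (11), the last term of (12) is $o(\varepsilon)$. Also $\langle\delta,\tilde x_i\rangle=\lambda+o(1)$ is positive. Lemma 1 gives
$$\begin{aligned}
\nu<2\ \text{ and }\ S_{ij}<t_j-4\eta&\ \Longrightarrow\ j\not\to i,\\
\nu>0\ \text{ and }\ S_{ij}>t_j+4\eta&\ \Longrightarrow\ j\to i.
\end{aligned}\tag{13}$$

*Step 5: incoming edges.* For inliers $j$, the value $t_j$ equals $t_*=\sqrt{(1+s^2)(1-\nu/2)}$. The standard tails give, in probability,
$$\min_{i<M}H_i\to-1,\qquad \max_{i<M}\Big|\max_{j<M,\,j\ne i}G_{ij}-1\Big|\to0\ \text{ on the lower side},$$
by which we mean that, w.h.p., *every* inlier $i$ has an inlier $j$ with $G_{ij}>1-\eta$. To see this, condition on $\omega_i$. The probability that no such $j$ exists is $(1-M^{-(1-\eta)^2+o(1)})^{M-2}$, which is $o(1/M)$. On the upper side, for any single inlier $i$ chosen independently of the directions, w.h.p.
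$$\max_{j\ne i}G_{ij}\le1+\eta,\qquad |G_{iM}|\le\eta.\tag{14}$$

For (a), the remaining case is $\nu_*<\nu\le2$. Then $s<1$ and $1-s>t_*$. W.h.p., every inlier $i$ has an inlier $j$ with $S_{ij}\ge1-\eta-s(1+\eta)$. For small $\eta$, (13) gives $j\to i$. All inliers thus have positive scores at every finite $T$.

For (b), the condition $\nu<\nu_*$ gives $\nu<2$ and $1-s<t_*$. Choose the inlier $i$ that minimizes $H_i$. This choice is independent of the directions. By (14), w.h.p. $S_{ij}\le1-s+O(\eta)$ for all inliers $j$, and $S_{iM}\le-s+O(\eta)$. For small $\eta$, (13) excludes every edge into $i$.

For (c), the hypothesis says that $t_*>1$. For a fixed inlier $i$, w.h.p. $|H_i|\le\eta$ and (14) holds. Then $S_{ij}\le1+O(\eta)$ for inliers $j$, and $S_{iM}=O(\eta)$. By (13), $i$ has no incoming edge w.h.p. By symmetry, the expected number of inliers with an incoming edge is $o(M)$. Markov's inequality completes the proof. ∎

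**Remark 2** *In Theorem 2, both the raw and the compressed representation vectors tend to zero in Euclidean norm, by (10). They are therefore close, as Remark 1 of [7] asserts. The walk, however, depends on their $\ell_1$ normalizations, which this closeness does not control.*

## V. CONCLUSION

The connectivity assumption behind DrSOD does not pass from the raw graph to the compressed graph in logarithmic dimension. On uniformly sampled subspaces, the infinite walk has its threshold at $n\asymp M^{2/(d+1)}$. On the noisy dataset (7), Gaussian projection has its finite-walk threshold at $n=M^{\nu_*+o(1)}$, and the exponent stays positive after renormalization. The SP property holds in both cases, so an unconditional logarithmic guarantee cannot come from a better analysis of that property.

These results are asymptotic and do not conflict with the experiments of [7], which use a few hundred points. They also keep $\lambda$ and $\gamma$ fixed, and do not cover parameters tuned as functions of $M$.
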